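\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{Reliable Estimation of DoS Duration and Frequency That Is Nearly Sharp for Most Switch-on Instants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a real-time denial-of-service (DoS) estimator for attackers whose asymptotic duration ratio is below one and whose frequency is finite. No regularity or probabilistic model is assumed. Given an accuracy $\theta\in(0,1)$ and an integer $K\geq0$, each of its two outputs is a valid bound after a finite time and loses validity at most $K$ times. If the sharp bound is positive, the output also settles within a factor $1/\theta$ of it, for all switch-on instants outside an asymptotic fraction $O_\theta((K+1)\theta^K)$. For the duration, this fraction is taken among attack-free instants. We prove that the order $(K+1)\theta^K$ is optimal, and that no estimator that is eventually valid for all these attackers can make the fraction zero. The result is applied to impulsive stabilization.
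\end{abstract}

\section{Introduction}
A \textit{denial-of-service} (DoS) attack disables a networked control loop by preventing its transmissions. In the model of De Persis and Tesi \cite{DT}, the attacker is described by a bound on the fraction of time under attack and a bound on the rate at which attacks are launched. Sampling rates and gains are then chosen from these two numbers. Underestimating them can destroy stability, and overestimating them wastes resources.

A defender rarely knows these numbers in advance. Sun, Lu, Ho and Li \cite[Theorem 1]{SLHL} showed that they can be learned from past attacks. Their estimator adds a margin to the largest empirical average seen so far. Outside three \textit{edge cases}, it is \textit{reliable}: its outputs are valid bounds after a finite time. However, the outputs never decrease, so a single early burst can leave them far above the sharp bounds forever.

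The closest later work is that of Sun, Ho and Lu \cite[Theorem 1]{SHL}, who output the current empirical averages. These converge to the sharp bounds if the attack sequence is infinite, is not an edge case, and is \textit{uniform}, meaning that its activity in any two windows of length $h$ differs by $o(h)$. Reliability is lost in exchange: the outputs may stay below every valid bound forever. Neither result gives reliability and accuracy together, and neither gives accuracy for irregular attackers.

Our idea is to let the estimate fall, but to let it fall through each level only $K$ times. This budget guarantees reliability. The estimate can be trapped at a high level only if the empirical average oscillates repeatedly across a band just below that level. An attacker can arrange this for a particular instant at which the estimator is switched on. By Ivanov's downcrossing inequality \cite{Iv,CE}, it cannot do so for more than a small fraction of such instants.

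Several ingredients are borrowed. Budgets on revisions, and diagonal arguments against learners, come from inductive inference \cite{Put,Gold}. Their link with crossing inequalities is discussed, for martingales, in \cite{LH}. Hysteresis is a standard device in adaptive control \cite{MMG}. Our lower bound uses the extremal case of Dubins' inequality \cite{Dub} and the branching structure of crossing counts \cite{NP}; the facts needed are derived below.

This paper makes three contributions. First, Theorem \ref{th:main} strengthens \cite[Theorem 1]{SLHL}. For every attacker with duration ratio below one and finite frequency, our estimator is reliable from every switch-on instant. When the sharp bound is positive, the estimator also comes within a factor $1/\theta$ of it, except from a fraction of switch-on instants (attack-free ones, for the duration) that can be prescribed as small as desired, uniformly over attackers. For the estimator of \cite{SLHL}, however it is tuned, the worst-case fraction is at least $\theta$.

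Second, we determine the limits of such results. Reliability is incompatible with exact convergence even on the class of \cite{SHL}, and the exceptional instants cannot be eliminated (Proposition \ref{pr:limits}). Among reliable estimators that lose validity at most $K$ times, the smallest worst-case exceptional fraction is $(K+1)\theta^K$, up to factors depending only on $\theta$ (Theorems \ref{th:main} and \ref{th:lower}).

Third, we insert the estimator into the impulsive controller of \cite{SLHL}. Stability is retained. Outside the exceptional instants, the final control rate is within a factor $\theta^{-2}$ of the rate that this controller would use with the sharp bounds known.

Throughout, $|\Omega|$ is the Lebesgue measure of $\Omega\subseteq\mathbb{R}$, and $\operatorname{card}\Omega$ is its cardinality. For a finite word $W$, $W^M$ is its $M$-fold repetition and $W^\infty$ its periodic extension. The mean of $W$ is the average of its letters.

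\section{DoS estimation}
\subsection{Problem formulation}
We use the setting of \cite{DT,SLHL}. A \textit{DoS sequence} $\xi$ is a finite or infinite sequence of sets $H_n=\{h_n\}\cup[h_n,h_n+\tau_n)$, with $h_1\geq0$, $\tau_n\geq0$ and $h_{n+1}>h_n+\tau_n$. Let $\Xi(t,t')=[t,t']\cap\bigcup_nH_n$ and $\Theta(t,t')=[t,t']\setminus\Xi(t,t')$. Let $n_\xi(t,t')$ be the number of $h_n$ in $[t,t']$.

\begin{definition}[\cite{DT,SLHL}]
A number $B_d\in[0,1]$ is a \textit{duration-bound} of $\xi$ if $|\Xi(0,t)|-B_dt$ is bounded above on $t\geq0$. A number $B_f\geq0$ is a \textit{frequency-bound} if $n_\xi(0,t)-B_ft$ is bounded above. The infima $d^*$ and $f^*$ of these two sets are the \textit{sharp bounds}.
\end{definition}

The edge cases of \cite{SLHL} are i) $d^*=1$, ii) $f^*=+\infty$, and iii) $\sup_n\tau_n=+\infty$. We exclude only the first two.

\begin{assumption}\label{as:1}
$d^*<1$ and $f^*<+\infty$.
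\end{assumption}

The two metrics can be treated together by giving each its own clock. Frequency is measured against ordinary time, and duration against attack-free time. For a clock reading $u\geq0$, put
\begin{align*}
g_f(u)&=u, & A_f(u)&=n_\xi(0,u),\\
g_d(u)&=\min\{t:|\Theta(0,t)|\geq u\}, & A_d(u)&=|\Xi(0,g_d(u))|.
\end{align*}
The \textit{normalized value} of $B_f$ is $B_f$, and that of $B_d$ is $B_d/(1-B_d)$. The normalized sharp bounds are thus $\rho_f=f^*$ and $\rho_d=d^*/(1-d^*)$. We omit the subscript in statements that apply to either metric.

\begin{lemma}\label{le:norm}
Under Assumption \ref{as:1}, $g$ and $A$ are finite and nondecreasing. A finite $b\geq0$ is the normalized value of a bound if and only if $A(u)-bu$ is bounded above. Hence $\rho=\limsup_{m\to\infty}A(m)/m$, where $m$ runs over the integers.
\end{lemma}
\begin{proof}
For the frequency, the equivalence is the definition. For the duration, $d^*<1$ gives $|\Theta(0,t)|\to\infty$, so $g$ is finite. Since $t=|\Xi(0,t)|+|\Theta(0,t)|$, the number $b/(1+b)$ is a duration-bound exactly when $|\Xi(0,t)|-b|\Theta(0,t)|$ is bounded above. This expression equals $A(u)-bu$ at $t=g(u)$, and is at most $A(m+1)-bm$ on $[g(m),g(m+1)]$. This proves the equivalence. The formula for $\rho$ follows because $A$ is nondecreasing.
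\end{proof}

An \textit{estimator} computes $\hat B_d(t)$ and $\hat B_f(t)$ from the record of $|\Xi(0,\cdot)|$ and $n_\xi(0,\cdot)$ on $[0,t]$. \textit{Switching it on at $t_0$} means applying it to the nonempty sets $(H_n-t_0)\cap[0,\infty)$. It then knows neither $t_0$ nor the earlier attacks. The shifted sequence has the same bounds as $\xi$. We assume that, for each $\xi$, the outputs are Borel functions of $(t_0,t)$, so that the sets below are Lebesgue measurable.

\begin{definition}
Fix a metric and $\theta\in(0,1)$.
\begin{itemize}
\item[a)] An output is \textit{valid} if it is a bound of $\xi$. The estimator is \textit{reliable} on $\xi$ if its output is valid for all large $t$.
\item[b)] It has \textit{at most $K$ lapses} if there are no $t_0<t_0'<\dots<t_K<t_K'$ with the output valid at each $t_i$ and invalid at each $t_i'$.
\item[c)] It is \textit{$\theta$-tight} if the limit superior of its normalized output is at most $\rho/\theta$.
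\item[d)] Let $\mathcal E$ be the set of $s\geq0$ such that the estimator switched on at $g(s)$ is not $\theta$-tight. Its \textit{miss ratio} on $\xi$ is $\limsup_{R\to\infty}|\mathcal E\cap[0,R]|/R$.
\end{itemize}
\end{definition}

The miss ratio is a fraction of all instants for the frequency, and of attack-free instants for the duration. For the duration, $\theta$-tightness implies both
\begin{equation}\label{eq:both}
\limsup_{t\to\infty}\hat B_d\leq \frac{d^*}{\theta},\quad \liminf_{t\to\infty}(1-\hat B_d)\geq\theta(1-d^*).
\end{equation}

\begin{problem}\label{pb:1}
Given $\theta,\delta\in(0,1)$, design an estimator that is reliable on every $\xi$ satisfying Assumption \ref{as:1}, and whose miss ratio is at most $\delta$ whenever $\rho>0$.
\end{problem}

\subsection{Solution to Problem \ref{pb:1}: The budgeted DoS estimator}
Choose an integer $K\geq0$ and a number $q>1$ such that
\[
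\eta\coloneqq\theta q^2<1 .
\]
For each metric, an update is made whenever its clock reaches an integer $m\geq1$. It uses the empirical average
\[
r(m)=\big(A(m)-A(0)\big)/m .
\]
Set $X(0)=0$. For $j\in\mathbb Z$, let $N_j(m)$ count the \textit{downward passages} of level $q^j$ up to step $m$, that is, the indices $i\leq m$ with $X(i-1)\geq q^j>X(i)$. Define $X(m)$ as the largest $q^j$ satisfying at least one of
\begin{subequations}\label{eq:est}
\begin{align}
&r(m)>q^{j-2},\label{eq:raise}\\
&q^j\leq X(m-1)\ \text{ and }\ r(m)\geq\theta q^j,\label{eq:hold}\\
&q^j\leq X(m-1)\ \text{ and }\ N_j(m-1)=K.\label{eq:lock}
\end{align}
\end{subequations}
If there is none, set $X(m)=0$. On $[g(m),g(m+1))$ the normalized output is $X(m)$. Thus $\hat B_f=X_f$ and $\hat B_d=X_d/(1+X_d)$.

Rule \eqref{eq:raise} raises the estimate. Rule \eqref{eq:hold} keeps a level while it is accurate enough. Rule \eqref{eq:lock} keeps a level whose budget is spent.

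\begin{theorem}\label{th:main}
Under Assumption \ref{as:1}, estimator \eqref{eq:est} has the following properties for each metric.
\begin{enumerate}
\item From every switch-on instant, it is reliable and has at most $K$ lapses. Its normalized output is bounded and convergent, and is eventually constant if $\rho>0$.
\item Let $X_s$ be the limit when it is switched on at $g(s)$. If $b>0$ and $A(u)\leq\kappa+bu$ for all $u\geq0$, then for every $R>0$,
\begin{equation}\label{eq:finite}
\big|\{s\in[0,R]:X_s>b/\theta\}\big|\leq\delta_K\,(R+\kappa/b),
\end{equation}
where
\[
\delta_K\coloneqq\frac{2q\,\eta^{K+1}}{(q-1)(1-\eta)} .
\]
\item If $\rho>0$, its miss ratio is at most $\delta_K$. For the choice $q=\theta^{-1/(2K+4)}$,
\begin{equation}\label{eq:upper}
\delta_K\leq20(1-\theta)^{-2}(K+1)\theta^K .
\end{equation}
\item If $A(s+m)-A(s)\leq\rho m/\eta$ for all integers $m\geq\eta^{-K}$, then it is $\theta$-tight when switched on at $g(s)$.
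\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:A}.
\end{proof}

Since $\delta_K\to0$ and $\delta_K$ does not depend on $\xi$, this solves Problem \ref{pb:1}. The empirical averages are not required to converge.

\begin{remark}
Consider the pointwise minimum of our outputs and those of \cite{SLHL}. Outside the edge cases, the latter are nondecreasing and reliable, so they are invalid up to some time and valid afterwards. The minimum is therefore reliable, has at most $K$ lapses, and obeys the same bound on the miss ratio. It is at no time more conservative than \cite{SLHL}.
\end{remark}

\begin{remark}\label{re:uniform}
Call $\xi$ \textit{uniform} if, as $t$ ranges over $[0,\infty)$, each of $|\Xi(t,t+h)|$ and $n_\xi(t,t+h)$ varies by $o(h)$ as $h\to\infty$. These are Assumptions 2 and 3 of \cite{SHL}. Comparing each window with the window of equal length starting at $0$ gives $A(s+m)-A(s)\leq(\rho+o(1))m$, uniformly in $s$. Suppose that $\rho>0$ and $q$ is fixed. By item 4), there are then no exceptional instants once $K$ exceeds a threshold depending on $\xi$.
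\end{remark}

\begin{remark}
As in \cite[Theorem 1]{SLHL}, the time after which the output stays valid depends on $\xi$, and we give no bound on it. Lapses can make it later than for a nondecreasing estimator. Theorem \ref{th:lower} shows that lapses are needed for a small miss ratio.
\end{remark}

\subsection{Limits of reliable estimation}
Problem \ref{pb:1} allows a margin $\theta<1$ and a fraction $\delta>0$. Neither allowance can be dropped, even with unlimited lapses.

\begin{proposition}\label{pr:limits}
For either metric, the following hold.
\begin{enumerate}
\item No estimator is both reliable and convergent to the sharp bound on every infinite, uniform DoS sequence that is not an edge case.
\item Let $\theta\in(0,1)$. An estimator that is reliable outside the edge cases has a positive miss ratio on some periodic DoS sequence with $0<\rho<\infty$.
\end{enumerate}
\end{proposition}
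\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

The next result shows that \eqref{eq:upper} has the optimal dependence on $K$, including the factor $K+1$.

\begin{theorem}\label{th:lower}
Fix a metric and $\theta\in(0,1)$. Suppose that an estimator is reliable and has at most $K$ lapses on every DoS sequence that is not an edge case. Suppose also that its miss ratio is at most $\delta$ on every periodic DoS sequence with $0<\rho<\infty$. Then
\begin{equation}\label{eq:lower}
\delta\geq2^{-14}(1-\theta)^7(K+1)\theta^{K+1}.
\end{equation}
If $K=0$, then $\delta\geq\theta$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:C}.
\end{proof}

A nondecreasing estimator has no lapses. The last statement therefore applies to that of \cite{SLHL}, for every choice of its parameters.

\section{Anti-DoS impulsive stabilization}
\subsection{Problem formulation}
As in \cite[Section IV]{SLHL}, consider $\dot x=f(t,x)$ with initial state $x_0$ and control instants $0=t_1<t_2<\cdots$. If $t_k$ is attack-free, the state jumps from $x$ to $x+U(x)$. Otherwise it is unchanged.

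\begin{assumption}\label{as:2}
Solutions exist for all $t\geq0$. There are a function $V(t,x)\geq0$ and constants $\lambda,\chi>0$ such that, along solutions, $V$ grows by a factor of at most $e^{\lambda h}$ over a jump-free interval of length $h$, and is multiplied by at most $e^{-\chi}$ at each attack-free control instant.
\end{assumption}

\begin{problem}\label{pb:2}
Choose $\Delta_k=t_{k+1}-t_k$ from past attack data so that $V$ decays exponentially, $\inf_k\Delta_k>0$, and $\Delta_k$ is eventually close to the value that would be chosen with $d^*$ and $f^*$ known.
\end{problem}

\subsection{Solution to Problem \ref{pb:2}: The adaptive control intervals}
We keep the interval formula of \cite{SLHL} and feed it with \eqref{eq:est}. For a fixed $\gamma>1$, let
\begin{equation}\label{eq:Delta}
\Delta_k=\frac{\chi(1-\hat B_d(t_k))}{\gamma(\chi\hat B_f(t_k)+\lambda)},\qquad
\Delta^*=\frac{\chi(1-d^*)}{\gamma(\chi f^*+\lambda)}.
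\end{equation}

\begin{theorem}\label{th:control}
Under Assumptions \ref{as:1} and \ref{as:2}, $\inf_k\Delta_k>0$, and there are $C,\zeta>0$, independent of $x_0$, with $V(t,x(t))\leq Ce^{-\zeta t}V(0,x_0)$. If both estimates are $\theta$-tight, then
\begin{equation}\label{eq:rate}
\theta^2\Delta^*\leq\lim_{k\to\infty}\Delta_k\leq\Delta^*.
\end{equation}
If $d^*,f^*>0$, the attack-free switch-on instants for which \eqref{eq:rate} fails have upper density at most $2\delta_K$ on the time axis.
\end{theorem}
\begin{proof}
See Appendix \ref{app:D}.
\end{proof}

\section{Numerical examples}
\begin{example}
Let the attacks be $[n,n+0.9)$ for $1\leq n\leq100$, followed by $[10n,10n+1)$ for $n\geq200$. Then $d^*=f^*=0.1$. All estimators are switched on at $0$.

The estimator of \cite{SLHL}, with parameters $\theta=0.9$ and $\ell=2$, has $\hat B_d>0.9$ and $\hat B_f>1.1$ for all $t\geq101$. The estimator of \cite{SHL} outputs $(n-109)/(10n+1)$ and $(n-99)/(10n)$ after the attack at $10n$, $n\geq200$. Both values are below $0.1$, so neither is valid.

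For either metric, our $r(m)$ is nondecreasing during the burst, decreases until time $2000$, and then stays below $\rho$. By Lemma \ref{le:cross} below, \eqref{eq:est} is $\theta$-tight for every $K\geq1$. With $\theta=0.9$, both outputs settle at valid bounds below $0.112$.
\end{example}

\begin{example}
For $\theta=0.9$, $q=1.004$ and $K=140$, we have $\delta_K<0.006$. The miss ratio is thus below $0.6\%$ for every attacker satisfying Assumption \ref{as:1} with $\rho>0$. At the same accuracy, every reliable nondecreasing estimator has a worst-case miss ratio of at least $90\%$.
\end{example}

\section{Conclusion}
A budget of $K$ downward passages per level makes a DoS estimator reliable whenever $d^*<1$ and $f^*<\infty$, and nearly sharp for most switch-on instants when the sharp bound is positive. The exceptional fraction has the optimal order $(K+1)\theta^K$. The constants in \eqref{eq:upper} and \eqref{eq:lower} do not match in their dependence on $\theta$. Closing this gap, and allowing errors in attack detection, are left open.

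\appendices
\section{Proof of Theorem \ref{th:main}}\label{app:A}
\textit{Item 1).} A shifted sequence again satisfies Assumption \ref{as:1}, so we may switch on at $0$. By Lemma \ref{le:norm}, $r$ is bounded and $\limsup r=\rho$. From \eqref{eq:est}, $X(m)\leq\max\{X(m-1),q^2r(m)\}$, so $X$ is bounded.

If $N_j(m-1)=K$ and $X(m-1)\geq q^j$, then $X(m)\geq q^j$ by \eqref{eq:lock}. Hence each level has at most $K$ downward passages. A bounded sequence in $\{0\}\cup\{q^j\}$ with this property converges, and is eventually constant if its limit is positive.

Suppose that $\rho>0$, and choose $j$ with $q^{j-1}\leq\rho<q^j$. Then \eqref{eq:raise} holds infinitely often, so $X(m)\geq q^j$ infinitely often. As downward passages are finite in number, $X(m)\geq q^j>\rho$ for all large $m$. This proves reliability. Each lapse requires a downward passage of the smallest valid level, so there are at most $K$.

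Suppose that $\rho=0$, so that every positive value is valid. Since $mr(m)$ is nondecreasing, there are two cases. If $r\equiv0$, then $A$ is constant and $X\equiv0$ is valid. Otherwise $X$ is zero on an initial segment and positive afterwards. In both cases the estimator is reliable and has no lapse.

For the other items, note that the estimator switched on at $g(s)$ uses the averages
\[
r_s(m)=\big(A(s+m)-A(s)\big)/m ,
\]
whose limit superior is $\rho$.

\begin{lemma}\label{le:cross}
If $X_s=q^j>\rho/\theta$, then there are positive integers $n_0<m_1<n_1<\dots<m_K<n_K$ with
\begin{equation}\label{eq:cross}
r_s(n_i)>q^{j-2},\qquad r_s(m_i)<\theta q^j=\eta q^{j-2}.
\end{equation}
\end{lemma}
\begin{proof}
For large $m$, we have $X(m)=q^j$ and $r_s(m)<\theta q^j<q^{j-2}$. Thus \eqref{eq:raise} and \eqref{eq:hold} fail for $j$, and \eqref{eq:lock} holds. Level $q^j$ therefore has exactly $K$ downward passages $m_i$. Since $X(0)=0$, they alternate with $K+1$ indices $n_i$ at which $X(n_i-1)<q^j\leq X(n_i)$. At $n_i$, the new value can only come from \eqref{eq:raise}, which gives the first inequality. At $m_i$, \eqref{eq:hold} fails for $j$, which gives the second.
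\end{proof}

We use the following published result.

\begin{lemma}[Ivanov \cite{Iv}; see {\cite[Theorem 1.1]{CE}}]\label{le:Iv}
Let $T$ preserve a probability measure, let $a\geq0$ be measurable, and put $\bar a_n=n^{-1}\sum_{i<n}a\circ T^i$. For $0<\alpha<\beta$ and $k\geq1$, the probability that there are $n_1<m_1<\dots<n_k<m_k$ with $\bar a_{n_i}\geq\beta$ and $\bar a_{m_i}\leq\alpha$ for all $i$ is at most $(\alpha/\beta)^k$.
\end{lemma}

\textit{Item 2).} Note that $b\geq\rho$. Fix $j$ with $q^j>b/\theta$, and put $\beta=q^{j-2}$, so that $\beta>b/\eta>b$. Fix $v\in[0,1)$ and let $a_i=A(v+i+1)-A(v+i)\geq0$. Let $J$ be the set of integers $i\geq0$ with $v+i\leq R$ and $X_{v+i}=q^j$. We may assume that $J$ is nonempty.

For $i\in J$, let $n(i)$ be the index $n_K$ given by Lemma \ref{le:cross}, and put
\[
I_i=\{i,\dots,i+n(i)-1\},\qquad I=\bigcup_{i\in J}I_i .
\]
Apply Lemma \ref{le:Iv} to the cyclic shift on a maximal block of consecutive integers of $I$, with the uniform measure. For $i\in J$ in this block, $I_i$ lies in the block, so the $K$ downcrossings in \eqref{eq:cross} are not affected by wrapping around. Summing over blocks gives
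\begin{equation}\label{eq:JI}
\operatorname{card}J\leq\eta^K\operatorname{card}I .
\end{equation}
For $K=0$, this follows directly from $J\subseteq I$.

Next, for $i\in J$,
\[
\beta n(i)<A(v+i+n(i))\leq\kappa+bR+bn(i).
\]
Hence $n(i)<(\kappa+bR)/(\beta-b)$, and consequently
\[
A(v+i+n(i))\leq\beta(\kappa+bR)/(\beta-b).
\]
A minimal subfamily of the intervals $I_i$ covering $I$ covers each integer at most twice. On each $I_i$, the mean of $a$ exceeds $\beta$. Therefore
\[
\beta\operatorname{card}I\leq2\sum_{i\in I}a_i\leq\frac{2\beta(\kappa+bR)}{\beta-b}.
\]
Combining this with \eqref{eq:JI} and integrating over $v$, we obtain
\[
\big|\{s\in[0,R]:X_s=q^j\}\big|\leq\frac{2\eta^K(\kappa+bR)}{q^{j-2}-b}.
\]
Let $j_0$ be the least $j$ with $q^j>b/\theta$. For $i\geq0$,
\[
q^{j_0+i-2}-b\geq bq^i/\eta-b\geq bq^i(1-\eta)/\eta .
\]
Summing over $j=j_0+i$ gives \eqref{eq:finite}.

\textit{Item 3).} If $\rho>0$, choose $b>\rho$ so that no level $q^j$ lies in $(\rho/\theta,b/\theta]$. Then $\mathcal E=\{s:X_s>b/\theta\}$, and Lemma \ref{le:norm} provides a finite $\kappa$. Divide \eqref{eq:finite} by $R$ and let $R\to\infty$.

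For $q=\theta^{-1/(2K+4)}$, we have $\eta=\theta^{(K+1)/(K+2)}$. Thus $\eta^{K+1}\leq\theta^K$ and $1-\eta\geq1-\sqrt\theta\geq(1-\theta)/2$. Moreover,
\[
\frac q{q-1}\leq1+\frac1{\ln q}\leq\frac{2K+5}{1-\theta}\leq\frac{5(K+1)}{1-\theta}.
\]
These inequalities give \eqref{eq:upper}.

\textit{Item 4).} Suppose that $X_s=q^j>\rho/\theta$. Since $mr_s(m)$ is nondecreasing, \eqref{eq:cross} gives $n_i>m_i>n_{i-1}/\eta$. Hence $n_K\geq\eta^{-K}$. But $r_s(n_K)>q^{j-2}>\rho/\eta$, contrary to the hypothesis. \hfill$\square$

\section{Proof of Proposition \ref{pr:limits}}\label{app:B}
Here and in Appendix \ref{app:C}, a bounded sequence $w=(w_0,w_1,\dots)$ of nonnegative integers represents a DoS sequence as follows.
\begin{itemize}
\item For the frequency, place attacks of length zero at $m+i/(w_m+1)$, for $1\leq i\leq w_m$.
\item For the duration, launch an attack of length $w_m$ when the attack-free time reaches $m+1/2$. No attack is launched if $w_m=0$.
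\end{itemize}
In both cases $A(m)=w_0+\dots+w_{m-1}$, and neither the sequence nor its shifts are edge cases. If $w$ is eventually periodic with mean $y$, a normalized output is valid exactly when it is at least $y$.

For a given estimator, let $X(w,s,u)$ be its normalized output at time $g(s+u)$ when it is switched on at $g(s)$. This depends only on $u$, the fractional part of $s$, and the string of letters $w_m$ with $\lfloor s\rfloor\leq m\leq s+u$.

\textit{Item 1).} Suppose that such an estimator exists. We build $w$ in stages, where stage $i\geq1$ consists of copies of $1^i0$. If stage $i$ continued forever, the DoS sequence would be infinite and eventually periodic, hence uniform, with $\rho=i/(i+1)$. By convergence, $X(w,0,u_i)<1$ for some $u_i\geq i$. End stage $i$ after at least one copy, at a position beyond $u_i+1$.

In the resulting $w$, every window of $m$ letters contains at most $C_i+m/i$ zeros, for each $i$ and a constant $C_i$. So the number of zeros is $o(m)$, uniformly over windows. The DoS sequence is therefore uniform, with $\rho=1$. The output is invalid at every $u_i$, which contradicts reliability.

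\textit{Item 2).} Suppose that all these miss ratios vanish. We build nonzero words $W_i$ over $\{0,1\}$ with means below $\theta/2$, starting from any such $W_1$. By periodicity, the estimator is $\theta$-tight on $W_i^\infty$ for almost every $s$. Choose $u_i\geq i$ such that $X(W_i^\infty,s,u_i)<1/2$ for all $s\in[0,1)$ outside a set of measure at most $2^{-i-1}$.

Put $W_{i+1}=W_i^M1^{M'}0^{M''}$. Here $M>u_i+2$, $M'$ makes the mean of $W_i^M1^{M'}$ exceed $1-1/i$, and $M''$ brings the mean of $W_{i+1}$ below $\theta/2$. The limit $w$ of these words has $\rho=1$. Some $s\in[0,1)$ avoids all the exceptional sets. For this $s$, $X(w,s,u_i)<1/2$ for every $i$, which contradicts reliability on the shifted sequence. \hfill$\square$

\section{Proof of Theorem \ref{th:lower}}\label{app:C}
Put $k=K+1$. The proof has two parts. We first build periodic attacks in which the mean intensities at successive time scales follow a random walk. We then show that this walk makes $k$ crossings of some band with probability of order $k\theta^k$.

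\begin{lemma}\label{le:walk}
Let $Y$ be a simple symmetric random walk started at an integer $y_0\geq1$ and absorbed at $0$. Let $\mathcal S$ be a finite family of stopping times with $Y_\sigma>0$ on $\{\sigma<\infty\}$. Let $E$ be the event that there are an integer $c$ and finite times
\[
\sigma_1<\nu_1<\dots<\sigma_k<\nu_k,\qquad \sigma_j\in\mathcal S,
\]
with $Y_{\sigma_j}<\theta c$ and $Y_{\nu_j}\geq c$ for all $j$. Under the hypotheses of Theorem \ref{th:lower},
\[
\PP(E)\leq\delta\sum_{\sigma\in\mathcal S}\PP(\sigma<\infty).
\]
\end{lemma}
\begin{proof}
First, $X(w,s,\cdot)$ can never pass $k$ times from a value $\geq c$ to a value $<c$, for an integer $c\geq1$. Otherwise, replacing all sufficiently late letters of $w$ by $c$ would produce $k$ lapses.

Fix $n\geq1$ and $\varepsilon>0$. For $i=n,n-1,\dots,0$ and $0\leq y\leq y_0+i$, we construct words $W_i(y)$ of mean $y$ and common length $\ell_i$, together with horizons $0<T_n<\dots<T_0$. Let $W_n(y)$ be the single letter $y$.

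Given the words of stage $i$, call $s\in[0,\ell_i)$ \textit{good} for $y>0$ if the estimator switched on at $g(s)$ is $\theta$-tight on $W_i(y)^\infty$. By periodicity, the phases that are not good have measure at most $\delta\ell_i$. Reliability and tightness allow us to choose $T_i$ so large that, for each $y$ and all $s$ outside a set of measure at most $\varepsilon\ell_i$,
\begin{equation}\label{eq:read}
\begin{aligned}
X(W_i(y)^\infty,s,T_i)&\geq y,\\
X(W_i(y)^\infty,s,T_i)&<\lfloor y/\theta\rfloor+1\ \text{ if $s$ is good for $y$}.
\end{aligned}
\end{equation}
If $i\geq1$, take an integer $M\geq(T_i+1)/\varepsilon$. Set $W_{i-1}(0)=W_i(0)^{2M}$ and
\[
W_{i-1}(y)=W_i(y-1)^M\,W_i(y+1)^M,\qquad y\geq1.
\]

Draw $s_0$ uniformly from $[0,\ell_0)$, and let $s_i=s_{i-1}\bmod\ell_i$. Put $Y_0=y_0$. If $Y_{i-1}>0$, let $Y_i$ be $Y_{i-1}-1$ or $Y_{i-1}+1$ according as $s_{i-1}$ lies in the first or the second half of $[0,\ell_{i-1})$. Otherwise let $Y_i=0$. This realizes the first $n$ steps of the walk, and $s_i$ is uniform and independent of $Y_0,\dots,Y_i$.

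Let $F_i$ be the event that $Y_i>0$ and $s_i$ is not good for $Y_i$. Then $\PP(F_i\mid Y_0,\dots,Y_i)\leq\delta$. Thus, for each stopping time $\sigma$,
\begin{equation}\label{eq:stop}
\PP(\sigma\leq n,\ F_\sigma)\leq\delta\,\PP(\sigma<\infty).
\end{equation}

Let record $i$ be the one seen on $W_i(Y_i)^\infty$ from phase $s_i$. Records $i-1$ and $i$ agree for $T_i$ clock units unless $s_{i-1}$ is within $T_i+1$ of the right end of its half. That event has probability at most $\varepsilon$. Since $T_i$ decreases with $i$, there is an event $G$ of probability at least $1-(2n+1)\varepsilon$ on which, for every $i$, records $0$ and $i$ agree for $T_i$ units and \eqref{eq:read} holds at $(y,s)=(Y_i,s_i)$.

Put $x_i=X(W_0(y_0)^\infty,s_0,T_i)$. These outputs occur in the order $x_n,\dots,x_0$. Suppose that $G$ holds, that $E$ is completed by step $n$, and that no $F_\sigma$ with $\sigma\in\mathcal S$, $\sigma\leq n$, occurs. Then $x_{\nu_j}\geq c$ and $x_{\sigma_j}<\lfloor Y_{\sigma_j}/\theta\rfloor+1\leq c$ for all $j$. This gives $k$ passages from $\geq c$ to $<c$, which is impossible. By \eqref{eq:stop}, the probability that $E$ is completed by step $n$ is at most
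\[
(2n+1)\varepsilon+\delta\sum_{\sigma\in\mathcal S}\PP(\sigma<\infty).
\]
Let $\varepsilon\to0$, and then $n\to\infty$.
\end{proof}

Fix a rational $\alpha\in(0,\theta)$. Only finitely many rational levels occur below. Let $L$ be a common denominator, and apply Lemma \ref{le:walk} in terms of $Z=Y/L$, with $Z_0=\alpha$. From a level $y\in[a,b]$, this walk hits $b$ before $a$ with probability $(y-a)/(b-a)$. It reaches every lower level almost surely.

If $K=0$, take $\mathcal S=\{0\}$ and the level $c=1$. The walk reaches $1$ with probability $\alpha$, so $\delta\geq\alpha$. Letting $\alpha\uparrow\theta$ gives $\delta\geq\theta$. We now prove \eqref{eq:lower} for every $K$.

\textit{Step 1: Stopping times.} We use the $k$ levels $c_i=1+i/k$, $0\leq i<k$. To let them share stopping times, we round them. For such a level $c$ and $1\leq j\leq k$, put
\[
l_j(c)=\lfloor j^2c\rfloor/j^2,\qquad l_j^+(c)=l_j(c)+j^{-2},
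\]
so that $1\leq l_j(c)\leq c<l_j^+(c)$. Let $\sigma_1(c)=0$, and note that $Z_0=\alpha l_1(c)$. Let $\nu_j(c)$ be the first visit to $l_j^+(c)$ after $\sigma_j(c)$. For $j<k$, let $\sigma_{j+1}(c)$ be the first visit to $\alpha l_{j+1}(c)$ after $\nu_j(c)$.

Each descent is completed almost surely. The $j$-th ascent is completed with conditional probability
\[
\alpha l_j(c)/l_j^+(c)\in[\alpha/(1+j^{-2}),\,\alpha].
\]
Since $\prod_{j\geq1}(1+j^{-2})=\sinh(\pi)/\pi<4$, the event $E_c=\{\nu_k(c)<\infty\}$ satisfies
\begin{equation}\label{eq:first}
\alpha^k/4\leq\PP(E_c)\leq\alpha^k .
\end{equation}

The stopping time $\sigma_j(c)$ depends on $c$ only through $(l_1(c),\dots,l_j(c))$. On $[1,2)$, this vector has at most $\sum_{i\leq j}(i^2-1)$ jumps, so it takes at most $j^3$ values. Also $\PP(\sigma_j(c)<\infty)\leq\theta^{j-1}$. Let $\mathcal S$ consist of the distinct stopping times $\sigma_j(c_i)$. Each $E_{c_i}$ is contained in $E$, so Lemma \ref{le:walk} gives
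\begin{equation}\label{eq:union}
\PP\Big(\bigcup_iE_{c_i}\Big)\leq\delta\sum_{j\geq1}j^3\theta^{j-1}\leq\frac{6\delta}{(1-\theta)^4}.
\end{equation}

\textit{Step 2: Pairs of levels.} Let $U_c$ be the number of upcrossings of $[\alpha c,c]$ by $Z$. Then $E_c\subseteq\{U_c\geq k\}$ and $\PP(U_c\geq n)\leq\alpha^n$. Take two levels $c<c'$, and put $u=c'/c\in(1,2)$.

An upcrossing of $[\alpha c',c']$ can be completed only during one of the $U_c$ journeys from $c$ back to $\alpha c$. Before each journey, the walk has been at or below $\alpha c$ and has not visited $c'$ since. Each journey ends almost surely. By the strong Markov property, $U_{c'}$ is therefore a sum of $U_c$ independent copies of a variable $Q$, independent of $U_c$. The hitting probabilities give $\PP(Q\geq n)=\pi_1\pi_2^{n-1}$ for $n\geq1$, where
\[
\pi_1=\frac{1-\alpha}{u-\alpha},\qquad \pi_2=\frac{\alpha(u-1)}{u-\alpha}\leq\alpha .
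\]

Put $\omega=(1-\theta)/(1+\theta)$ and $z=1+\omega$, so that $1-\theta z=\omega$. Then
\begin{align*}
\varphi\coloneqq\EE z^Q&=1+\frac{\omega\pi_1}{1-\pi_2z}\\
&=1+\frac{\omega(1-\alpha)}{1-\alpha+(u-1)(1-\alpha z)}\\
&\leq1+\frac{\omega}{1+\omega(u-1)}\leq z-\frac{\omega^2(u-1)}2 .
\end{align*}
Since $z\leq2$, we get $\varphi/z\leq e^{-\omega^2(u-1)/4}$. Also $1-\alpha\varphi\geq\omega$. Markov's inequality now yields
\begin{align*}
\PP(U_c\geq k,\,U_{c'}\geq k)&\leq\sum_{n\geq k}\alpha^n\varphi^nz^{-k}\\
&\leq\omega^{-1}\alpha^ke^{-k\omega^2(u-1)/4}.
\end{align*}
For the levels $c_i$ and $c_{i'}$, we have $u-1\geq|i-i'|/(2k)$. Hence
\begin{equation}\label{eq:second}
\PP(E_{c_i}\cap E_{c_{i'}})\leq\omega^{-1}\alpha^ke^{-\omega^2|i-i'|/8}.
\end{equation}
By \eqref{eq:first}, this also holds for $i=i'$.

\textit{Step 3: Second moment.} Let $S$ be the number of events $E_{c_i}$ that occur. By \eqref{eq:first}, $\EE S\geq k\alpha^k/4$. By \eqref{eq:second},
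\[
\EE S^2\leq k\omega^{-1}\alpha^k(1+16\omega^{-2})\leq17k\alpha^k\omega^{-3}.
\]
The Cauchy--Schwarz inequality gives
\[
\PP(S>0)\geq(\EE S)^2/\EE S^2\geq k\alpha^k\omega^3/272 .
\]
Combining this with \eqref{eq:union} and $\omega\geq(1-\theta)/2$, we obtain $\delta\geq(1-\theta)^7k\alpha^k/13056$. Letting $\alpha\uparrow\theta$ proves \eqref{eq:lower}. \hfill$\square$

\section{Proof of Theorem \ref{th:control}}\label{app:D}
The normalized outputs are bounded, so $\inf_k\Delta_k>0$. By reliability, there is a control instant $T$ from which on $\hat B_d\geq d^*$ and $\hat B_f\geq f^*$, and hence $\Delta_k\leq\Delta^*$.

The set $\Theta(T,t)$ has at most $n_\xi(0,t)+1$ components. A component of length $h$ contains at least $h/\Delta^*-1$ control instants. The number $P(t)$ of attack-free control instants in $[0,t]$ therefore satisfies
\[
P(t)\geq|\Theta(T,t)|/\Delta^*-n_\xi(0,t)-1 .
\]
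Consequently,
\[
\liminf_{t\to\infty}\frac{\chi P(t)}t\geq\frac{\chi(1-d^*)}{\Delta^*}-\chi f^*\geq\gamma\lambda .
\]
Assumption \ref{as:2} gives $V(t,x(t))\leq e^{\lambda t-\chi P(t)}V(0,x_0)$, and $P$ does not depend on $x_0$. This proves exponential decay for any $\zeta\in(0,(\gamma-1)\lambda)$.

Both outputs converge, so $\Delta_k$ converges. If both are $\theta$-tight, inserting \eqref{eq:both} and $\lim\hat B_f\leq f^*/\theta$ into \eqref{eq:Delta} gives \eqref{eq:rate}. Finally, $g_d$ carries Lebesgue measure to Lebesgue measure on the attack-free set, and $|\Theta(0,R)|\leq R$. By Theorem \ref{th:main}, the exceptional instants of each metric thus have upper density at most $\delta_K$ on the time axis. \hfill$\square$

\end{document}
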